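# Lifetime of Spontaneous Activity near Neural Death in Random Spiking Networks with a Small Leak Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ discrete-time integrate and fire neurons, with fixed independent centered Gaussian weights, is stimulated once at random and then left without input or noise. We determine how long it fires near the coupling at which the active mean field state disappears. We assume that potentials are floored at zero, that the stimulated fraction lies strictly between $0.1169\ldots$ and $1$, and that the leak factor is below a small positive constant (short membrane memory).

Each network has its own critical coupling $\phi_N$, computable from its weights, with Gaussian fluctuations of order $N^{-1/2}$. In a window of width $N^{-2/3}$ around $\phi_N$, the lifetime is of order $N^{1/3}$. Conditionally on the weights, its rescaled law converges to that of the explosion time of a Riccati diffusion, whose Brownian motion is generated by the deterministic spiking itself. Just below this window, the lifetime is asymptotic to a constant times $(\phi_N-\phi)^{-1/2}$.

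## 1 Introduction

A recurrent network can keep firing after its input has stopped. Mean field theory predicts an abrupt change, as the coupling grows, from rapid death to sustained activity. Where does this change take place in one given finite network, and how long does the activity last there?

Soula, Beslon and Mazet (2004) studied this spontaneous regime for integrate and fire neurons with Gaussian weights. They derived a recursion for the activity from independence hypotheses. It matched their simulations except on an interval of couplings near the transition, and they conjectured that this interval shrinks as the network grows.

Mean field equations for random networks are classical (Amari, Yoshida & Kanatani, 1977; Sompolinsky, Crisanti & Sommers, 1988). For noisy models they were proved on bounded time intervals by large deviations (Ben Arous & Guionnet, 1995; Moynot & Samuelides, 2002). Gaussian conditioning handles noiseless iterations (Bolthausen, 2014; Bayati & Montanari, 2011), and Li and Wei (2022) extended it to polynomially many steps for message passing with Lipschitz nonlinearities. Cessac (2008) showed that finite spiking networks of this type generically have periodic attractors. The discontinuity of the mean field transition for memoryless neurons is discussed by Kuśmierz, Ogawa and Toyoizumi (2020). These results do not resolve the transition at finite size.

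The closest picture comes from glasses. Sarlat, Billoire, Biroli and Bouchaud (2009) argued that, at a mode-coupling transition, a sample-dependent shift of order $N^{-1/2}$ hides an intrinsic window of order $N^{-2/3}$. Collet and Dai Pra (2012) proved that independent site disorder can dominate critical fluctuations in stochastic mean field dynamics. Both settings have thermal noise.

We prove the two-scale picture for a noiseless spiking network, assuming a small leak factor, a floor at zero and a sufficiently large random stimulation. Over the ensemble of networks, the transition has width $N^{-1/2}$ and a Gaussian profile. Within one network it has width $N^{-2/3}$, and we find the limiting law of the lifetime there. The precise statement is Theorem 6. We know of no earlier limit law for a critical window in a deterministic network with frozen weights of order $N^{-1/2}$.

The difficulty is that the same weights are used at every step. After $t$ steps, the direct bound on the resulting bias is $t/N$. At the critical time $N^{1/3}$, this is as large as the drift that we want to identify. We show that the dangerous term is the trace of a matrix which causality makes almost strictly triangular.

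After describing the model, we represent its inputs by independent Gaussian vectors. We then construct $\phi_N$, reduce the dynamics to one scalar equation, and solve that equation. The longer estimates are in the appendices.

## 2 The neural model

Let $J$ be an $N\times N$ matrix with independent $N(0,1/N)$ entries. The weights are $\phi J$, the threshold is $1$, and $\gamma\ge0$ is the leak factor. With functions applied coordinatewise, the potentials $V_t$, spikes $s_t$ and inputs $h_t$ obey

$$V_{t+1}=\gamma R(V_t)+h_t,\qquad h_t=\phi Js_t,\qquad s_t=\mathbf 1\{V_t\ge1\}.$$

The function $R(v)=v\,\mathbf 1\{0<v<1\}$ performs the reset and imposes the floor at zero used in the simulations of Soula et al.

Initially $V_0=s_0$ has independent Bernoulli$(x_0)$ coordinates, independent of $J$. The *lifetime* is

$$\tau=\inf\{t:s_t=0\}.$$

No neuron fires after $\tau$.

Write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|$. The overlaps are $Q_{tr}=\langle s_t,s_r\rangle$, and the activity is $x_t=Q_{tt}$. We do not distinguish $Q_{00}$ from its limit $x_0$. We put

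$$K=\lceil\log^2N\rceil,\qquad T=\lceil N^{1/3}\log N\rceil,\qquad\varepsilon=N^{-1/3},\qquad\eta=N^{-1/20}.$$

A quantity is *negligible* if it is smaller than every negative power of $N$, and $\tilde O$ hides powers of $\log N$. Bounds on random quantities hold outside an event of negligible probability, simultaneously for all time indices. Negligible errors are omitted.

We will choose, in this order, small numbers $\delta,\delta_1$, times $t_0,t_1$, and the upper bound on $\gamma$. Then $N\to\infty$. Constants $C,c$ do not depend on these choices. The concentration inequalities that we name can be found in Vershynin (2018).

## 3 General Study

### 3.1 Revealing the weights

Following Bolthausen (2014), we reveal $J$ by applying it to successive vectors, called *queries*. Each query may depend on earlier answers. The query $s_t$ has number $t$, for $0\le t\le2T$. Up to $3T$ preliminary queries, independent of $s_0$, have negative numbers.

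Let $(e_n)$ be the Gram–Schmidt orthonormalization of the queries. If a query adds no new direction, choose any new orthogonal unit vector. By rotation invariance, the vectors $\xi_n=Je_n$ are independent standard Gaussian vectors of $\mathbb R^N$.

Let $\mathcal F_n$ contain the stimulation and everything revealed before $\xi_n$. Let $P_n$ project onto $\mathcal V_n=\operatorname{span}(e_{n'}:n'<n)$. Then $s_n$, $e_n$ and $P_{n+1}$ are $\mathcal F_n$-measurable, and

$$h_t=\sum_{n\le t}L_{tn}\xi_n,\qquad L_{tn}=\phi\langle s_t,e_n\rangle,\qquad L_t\cdot L_r=\phi^2Q_{tr}.\tag{1}$$

Since $T\le\sqrt N$, the Chevet inequality and Gaussian concentration give

$$\|Jy\|+\|(Jy)^2\|^{1/2}\le C\|y\|\quad\text{for all $y$ in the span of the queries.}\tag{2}$$

The *row* of neuron $i$ is $(\xi_n(i))_n$. We restrict rows to the ball of squared radius $12T$, whose complement is negligible. A function $f$ of a row is identified with the vector of its $N$ values.

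Such a function may involve random parameters, for instance $L$. We write $\mathsf Ef$ for its Gaussian average *with the parameters frozen*, and $\mathsf E_nf$ for the frozen average over the coordinates numbered $n$ or more. The sampling error is

$$\mathcal E(f)=\langle1,f\rangle-\mathsf Ef.$$

Call a polynomially bounded family *tame* if its parameter set is a union of $\exp\tilde O(T)$ cells with the following property: within a cell, $f$ varies negligibly outside one set of rows of negligible Gaussian measure.

Cells of diameter $e^{-K}$ show that linear forms with bounded coefficients are tame. So are their threshold indicators, when the variance of the form is bounded below. Tameness is preserved by sums, products, the averages $\mathsf E_n$, and Boolean combinations of $\tilde O(1)$ indicators. All families below are built in this way.

**Lemma 1.** *Uniformly over a tame family with $|f|\le M$ and $\mathsf Ef^2\le\sigma^2$,*

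$$\mathcal E(f)=\tilde O(\varepsilon\sigma+\varepsilon^2M),\tag{3}$$

$$\|P_{n+1}(f-\mathsf E_nf)\|=\tilde O(\varepsilon M).\tag{4}$$

*Proof.* Take one parameter in each cell. Bernstein's inequality and a union bound give (3) at these parameters. For (4), condition on $\mathcal F_n$ and apply Hoeffding's inequality along a $1/2$-net of the unit sphere of $\mathcal V_{n+1}$. The net has $e^{O(T)}$ points.

By another union bound, every exceptional set contains $\tilde O(T)$ rows. These contribute $\tilde O(MT/N)$ to an average and $\tilde O(M\sqrt{T/N})$ to a norm. ∎

When $M$ and $\sigma$ depend on the parameter, we apply the lemma on dyadic ranges.

### 3.2 Memory of one neuron

Let $S_t^n(h)$ be the spike at time $t+1$ of a neuron started with $R(V_{t-n})=0$ and driven by $h_{t-n},\dots,h_t$. Put $S_t^{-1}=0$. In the network, $s_{t+1}=S_t^t(h)$.

The value of $S_t^n$ is determined by comparing the sums

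$$\sum_{r'\le j\le r}\gamma^{r-j}h_j,\qquad t-n\le r'\le r\le t,\tag{5}$$

with $0$ and $1$. It is therefore tame when $n=\tilde O(1)$ and the $L_{rr}$ are bounded below.

Call a covariance matrix *good* if its diagonal entries are at most $1$ and each coordinate has variance at least $1/4$ given the earlier ones. Principal submatrices of good matrices are good. Good matrices form a convex set, since a conditional variance is a minimum of linear functions of the covariance.

**Lemma 2.** *(a) If each input has a conditional density at most $C$ given the past, then $\mathbb P(S_t^n\ne S_t^{n'})\le(C'\gamma)^{n+1}$ for $n'>n$.*

*(b) For Gaussian inputs with any mean and a good covariance, the expectation of $S_t^nS_r^n-S_t^{n-1}S_r^{n-1}$ is bounded by $C\rho^n$, where $\rho=C\sqrt\gamma$. So are its derivatives of order at most four in the mean and covariance. It extends to all symmetric matrices with the same bounds.*

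*Proof.* (a) Suppose two copies have values of $R(V)$ at distance $u$. Their next potentials differ by $\gamma u$, and they straddle the threshold with conditional probability at most $C\gamma u$. The expected distance thus contracts by $C'\gamma$ at each step.

(b) At most $2n+2$ inputs occur. Their covariance has determinant at least $c^{n+1}$ and trace $O(n+1)$. By the arithmetic-geometric mean inequality, its inverse has norm at most $C^{n+1}$.

Differentiating the Gaussian density therefore multiplies it by a polynomial of $L^2$ norm at most $C^{n+1}$. By (a), the integrand is nonzero with probability at most $2(C\gamma)^n$. Cauchy–Schwarz gives the bounds.

The same argument works with $2$ and $1/8$ in place of $1$ and $1/4$. To extend the function, multiply it by smooth cutoffs in the diagonal entries and the successive conditional variances. Their derivatives are also at most $C^{n+1}$. ∎

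We absorb further factors $C^n$ into $\rho^n$ without comment.

## 4 Average Number Calculation

### 4.1 Simple case

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For $\gamma=0$, the mean field map of Soula et al. is $p(x)=\bar\Phi(1/(\phi\sqrt x))$.

Its nonzero fixed points correspond to solutions of $\phi^{-2}=z^2\bar\Phi(z)$. The right side has a unique maximum on $z>0$, where $z\Phi'(z)=2\bar\Phi(z)$. From now on $z\in(1.19,1.20)$ denotes that point, and

$$a=\bar\Phi(z)=0.1169\ldots,\qquad\phi_0=\frac1{z\sqrt a}.$$

At $\phi_0$ we have $p(x)<x$ for all positive $x\ne a$, and

$$p(a)=a,\quad p'(a)=1,\quad p''(a)=-\frac{3-z^2}{2a}<0,\quad\partial_\phi p(a)=\frac{2a}{\phi_0}>0.\tag{6}$$

This is a nondegenerate fold.

Let $p_2(x,x',y)$ be the probability that two centered jointly Gaussian variables, with variances $x,x'$ and covariance $y$, both exceed $1/\phi_0$. The correlation map $f(u)=p_2(a,a,ua)/a$ has nonnegative Taylor coefficients, by the Hermite expansion. Also $f(0)=a$, $f(1)=1$, and

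$$f'(u)=\frac{e^{-z^2/(1+u)}}{2\pi a\sqrt{1-u^2}}.$$

Substitution gives $f'(1/4)<0.47$ and $f'(1/4)+f''(1/4)/4<0.6$. In particular $f(1/4)<1/4$. Hence $f$ has a fixed point $c_*\in(0,1/4)$, which attracts $[-1,1)$, and

$$f'(c_*)<0.47,\qquad f'(c_*)+c_*f''(c_*)<0.6.\tag{7}$$

Put $q_0=c_*a$.

### 4.2 Non-zero leak factor

Let $\Psi^n_{tr}$ be the extended expectation in Lemma 2(b), at mean zero. The mean field equation is

$$Q_{t+1,r+1}=\sum_{n\ge0}\Psi^n_{tr}(\phi^2Q).\tag{8}$$

The term $n=0$ is the map of Section 4.1. The rest is $O(\rho)$ in $C^3$, as a map on bounded arrays.

**The fold.** Consider stationary arrays $Q_{tr}=Q(|t-r|)$ near $Q(0)=a$ and $Q(k)=q_0$ for $k\ge1$. By (7), the equations with $k\ge1$ form a contraction. Solving them leaves a scalar equation for $Q(0)$, which is an $O(\rho)$ perturbation of $x=p(x)$ in $C^3$.

By (6), the fold persists. Denote its coupling by $\phi_c=\phi_0+O(\rho)$ and its solution by $Q^*$.

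For $k\ge1$, the differences $\theta_k=|Q^*(k+1)-Q^*(k)|$ satisfy

$$\theta_k\le\tfrac12\theta_k+C\sum_{1\le n<k}\rho^n\max_{|l-k|\le n}\theta_l+C\rho^k.$$

Iterating this inequality gives

$$Q^*(k)=q+\Gamma(k),\qquad|\Gamma(k)|\le C\rho\,2^{-k}\quad(k\ge1),$$

with $q=q_0+O(\rho)$ and $\Gamma(0)=a-q_0+O(\rho)$. Since $\phi_0^2a<0.71$ and $\phi_0^2(a-q_0)>1/2$, both $\phi_c^2\Gamma$ and $\phi_c^2Q^*$ are good. The cutoffs are thus inactive at $Q^*$.

**The slow direction.** Record a deviation from $Q^*$ as an array $U(j,k)$, $j,k\ge0$, whose entry $(j,k)$ concerns the times $t-j$ and $t-j-k$. Use the norms

$$|U|_i=\sup_{j,k}2^{-i(j+k)}|U(j,k)|,\qquad i=0,1,2,3.$$

With $\lambda=\phi-\phi_c$, one step of (8) is a map $\mathcal M(U,\lambda)$. It shifts $j$ by one and computes a new row $j=0$. Let $A=\partial_U\mathcal M(0,0)$. For $\gamma=0$ and $k\ge1$,

$$(AU)(0,0)=U(0,0),$$

$$(AU)(0,k)=f'(c_*)U(0,k)+\partial_xp_2(a,a,q_0)\,\big(U(0,0)+U(k,0)\big).$$

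On the subspace $U(0,0)=0$ this operator is block triangular. Its diagonal blocks are weighted shifts and multiplication by $f'(c_*)$. Its spectral radius there is at most $1/2$ for $i=1,2,3$.

A positive $\gamma$ changes $A$ by $O(\rho)$ in these three norms, because $\Psi^n$ reaches only $n$ further steps into the past. At the fold, the tangent $\psi(j,k)=\partial Q(k)/\partial Q(0)$ is bounded and satisfies $A\psi=\psi$.

Stability of an isolated simple eigenvalue (Kato, 1966) now gives a linear form $\ell$ such that

$$\ell A=\ell,\qquad\ell(\psi)=1,\qquad\ell(U)=U(0,0)+O(\rho|U|_3).$$

It also gives $|A^tU|_i\le C(2/3)^t|U|_i$ on $\ker\ell$, for $i=1,2,3$. We replace these norms by uniformly equivalent ones in which $A$ contracts $\ker\ell$ by $3/4$.

Put $\mathcal N(U,\lambda)=\mathcal M(U,\lambda)-AU$, $g=\partial_\lambda\mathcal M(0,0)$ and $B_2=\frac12\partial_U^2\mathcal M(0,0)$. Taylor's formula and Lemma 2 give

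$$\begin{gathered}|\mathcal N|_1\le C(|U|_0|U|_1+|\lambda|),\qquad|\mathcal N|_2\le C(|U|_1^2+|\lambda|),\\|\mathcal N-\lambda g-B_2(U,U)|_3\le C(|U|_1^3+|\lambda||U|_1+\lambda^2),\\|B_2(U,U')|_3\le C|U|_1|U'|_2.\end{gathered}\tag{9}$$

Define

$$\alpha=\ell(g),\qquad b=-\ell(B_2(\psi,\psi)).$$

**The stationary neuron.** The spectral density of $\Gamma$ is an $O(\rho)$ analytic perturbation of a positive constant. Splitting the Fourier series of its logarithm gives

$$\Gamma(k)=\sum_{j\ge0}\beta_j\beta_{j+k},\qquad\beta_0\ge c,\qquad|\beta_j|\le C\rho\,0.9^j\quad(j\ge1).$$

For independent standard Gaussians $Z$ and $\xi_t$, define the reference input

$$h^0_t=\phi_c\Big(\sqrt q\,Z+\sum_{j\ge0}\beta_j\xi_{t-j}\Big).\tag{10}$$

Let $S_t=\lim_nS^n_t$, and let $\ell_k$ be the coefficient of $U(0,k)$ in $\ell$. Put

$$G_t=\sum_{k\ge0}\ell_kS_tS_{t-k},\qquad m(Z)=\mathbb E[S_t(h^0)\mid Z],\qquad\bar G(Z)=\mathbb E[G_t(h^0)\mid Z].$$

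Resampling all $\xi_r$ with $r\le0$ changes $S_t(h^0)$, for $t\ge1$, with probability at most $C\rho\,0.9^t$, uniformly in $Z$. This follows from the recursion in Lemma 2(a), with the input differences added. Also $\ell_0=1+O(\rho)$ and $|\ell_k|\le C\rho\,8^{-k}$ for $k\ge1$.

Consequently $\mathbb Em(Z)^2=\lim_kQ^*(k)=q$, and the following constants are well defined:

$$v=\sum_{t\in\mathbb Z}\mathbb E\operatorname{Cov}\big(G_0(h^0),G_t(h^0)\mid Z\big),\qquad\varsigma^2=\frac{\operatorname{Var}\bar G(Z)}{\alpha^2}.$$

Up to $O(\rho)$, and exactly when $\gamma=0$,

$$\alpha=\frac{2a}{\phi_0},\qquad b=\frac{3-z^2}{4a},\qquad v=a-q_0,\qquad\alpha^2\varsigma^2=q_0-a^2.\tag{11}$$

All four are positive for small $\gamma$. At finite $N$ we truncate the sum in (10), the sum defining $G_t$, and the memory of $S_t$ at $K$. The errors are negligible.

### 4.3 The critical coupling of a given network

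We seek a vector $Z$ with $Jm(Z)\approx\sqrt q\,Z$. The construction adapts the iteration of Bolthausen (2014) and the martingale increments of Montanari (2019).

Let $\tilde f(u)=\mathbb E[m(Z)m(Z')]/q$, where $Z,Z'$ are standard Gaussians with correlation $u$. For $\gamma=0$ this equals $f(c_*u)/c_*$. In general it is increasing and convex on $[0,1]$, with $\tilde f(1)=1$ and $\tilde f'(1)=f'(c_*)+O(\rho)<1/2$.

Set $u_0=0$, $u_n=\tilde f(u_{n-1})$ for $1\le n<K$, and $u_K=1$. Then $1-u_n\le2^{-n}$. Write $e^n,\xi^n$ for the vectors attached to the first $K$ preliminary queries, and define

$$Z=\sum_{n=1}^K\sqrt{u_n-u_{n-1}}\;\xi^n,\qquad\bar m=\sqrt q\sum_{n=1}^K\sqrt{u_n-u_{n-1}}\;e^n.$$

The $n$-th query is $m^n=\mathbb E[m(Z)\mid\xi^1,\dots,\xi^{n-1}]$, an explicit function of the earlier answers. The coordinates of $Z$ are exactly independent standard Gaussians, and $J\bar m=\sqrt q\,Z$.

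**Lemma 3.** $\|m(Z)-\bar m\|=\tilde O(N^{-1/2})$.

*Proof.* Put $m^0=0$. The martingale increment $m^n-m^{n-1}$ has second moment $q(u_n-u_{n-1})$. Bernstein's inequality gives its empirical norm to within $\tilde O(N^{-1/2})$.

By conditional Hoeffding bounds, its components along $e^1,\dots,e^{n-1}$ are $\tilde O(N^{-1/2})$, and so is $\langle m(Z)-m^n,e^n\rangle$. Therefore

$$\langle m(Z),e^n\rangle=\sqrt{q(u_n-u_{n-1})}+\tilde O(N^{-1/2}).$$

Finally, $m^K$ lies in the span of the $e^n$, and $\|m(Z)-m^K\|$ is negligible. ∎

The **critical coupling of the network** is

$$\phi_N=\phi_c-\frac1\alpha\Big(\frac1N\sum_{i=1}^N\bar G(Z_i)-\mathbb E\bar G\Big).\tag{12}$$

It is computed with $K$ multiplications by $J$ and does not involve the stimulation.

Appendix B adds $O(K^3)$ further preliminary queries, depending only on $J$. We denote by $\mathcal U$ the span of these and the first $K$ queries.

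## 5 Analysis

Fix $x_0\in(a,1)$. The coupling $\phi$ may depend on $N$ and $\phi_N$, and satisfies $|\phi-\phi_c|\le(\log N)^{-3}$.

### 5.1 Reduction to one variable

The first lemma confines the trajectory until shortly before its death. It is proved in Appendix A.

**Lemma 4.** *For every small $\delta$ there are $\delta_1<\delta/2$ and $t_0$ with the following properties when $\gamma$ is small. Let $\tau_1$ be the smaller of $T$ and the first time at which $x_t<a-\delta_1$.*

*(a) We have $\langle s_t,e_t\rangle\ge c$ for $t\le\tau_1$. For $t_0\le r\le t\le\tau_1$,*

$$\|P_ts_t-\bar m\|\le\delta,\qquad|Q_{tr}-Q^*(t-r)|\le2\delta.$$

*(b) On any fixed time interval, $x_t$ is arbitrarily close to the orbit of $x_0$ under $p$ at $\phi_0$, if $\gamma$ is small enough and $N$ is large.*

*(c) We have $\tau\ge\tau_1$. If $\tau_1<T$, then $\tau\le\tau_1+C\log N$.*

We work before $\tau_1$. By (a), the covariances after $t_0$ are good, and $h_t(i)$ has variance at least $1/4$ given $\mathcal F_t$. Lemma 2(a) then gives $s_{t+1}=S^K_t(h)$ for all neurons once $t\ge t_0+K$.

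Set $U_t(j,k)=Q_{t-j,t-j-k}-Q^*(k)$ when $t-j-k\ge t_0$, and zero otherwise. Define $\zeta_t$ by

$$U_{t+1}=\mathcal M(U_t,\lambda)+\zeta_t.$$

It is supported on the row $j=0$, and

$$\zeta_t(0,k)=\mathcal E\big(S_t^K(h)S^K_{t-k}(h)\big)\qquad\text{if }t-k\ge t_0+K.\tag{13}$$

For any $k$, apply (3) to $s_{t+1}s_{t+1-k}$ and use Lemma 2 to cut the memory at $t_0$. This gives $|\zeta_t(0,k)|\le C\rho^{(t-k-t_0)_+}+\tilde O(\varepsilon)$. Thus, for $\bar\varepsilon=\varepsilon\log^CN$,

$$|\zeta_t|_1\le C2^{-(t-t_0)}+\bar\varepsilon.\tag{14}$$

Put $Y_t=\ell(U_t)$ and $\bar U_t=U_t-Y_t\psi$. For a large constant $C_1$, let

$$\iota_t=|\lambda|+\bar\varepsilon+0.95^{\,t-t_0},\qquad d_t=|Y_t|+C_1\iota_t.$$

We claim that $|\bar U_t|_1\le d_t$. This holds at $t_0$. If it holds at $t$, then (9), (14) and $|U_t|_0\le2\delta$ give

$$|\bar U_{t+1}|_1\le(\tfrac34+C\delta)d_t+C\iota_t,\qquad|Y_{t+1}-Y_t|\le C\delta d_t+C\iota_t.$$

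For small $\delta$ and large $C_1$, it follows that $|\bar U_{t+1}|_1\le0.8\,d_t$ and $d_{t+1}\ge0.9\,d_t$. This proves the claim.

In the second norm,

$$|\bar U_{t+1}|_2\le\tfrac34|\bar U_t|_2+C(d_t^2+|\lambda|+|\zeta_t|_2).\tag{15}$$

Since $0.9^2>3/4$, we obtain $|\bar U_t|_2\le C(d_t^2+\iota_t)$. The last two bounds of (9) give

$$Y_{t+1}-Y_t=\alpha\lambda-bY_t^2+\ell(\zeta_t)+O\big(d_t(|\bar U_t|_2+d_t^2+|\lambda|)\big).\tag{16}$$

By (6), the orbit in Lemma 4(b) approaches $a$ from above like $2/(|p''(a)|t)$. Also $x_t-Q^*(0)=Y_t+O(d_t^2+\iota_t)$. Choosing $t_1$ large and then $\gamma$ small, we therefore have

$$\tau_1>t_1,\qquad Y_{t_1}\ge\frac1{2bt_1},\qquad Y_{\tau_1}\le-\frac{\delta_1}4\ \text{ if }\tau_1<T.\tag{17}$$

Throughout, $|Y_t|\le C\delta$.

### 5.2 The noise generated by the spikes

The bound (14) is of order $N^{-1/3}$, whereas the critical drift is of order $N^{-2/3}$. The next proposition closes this gap. It is proved in Appendices B and C.

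**Proposition 5.** *Let $F$ be a deterministic linear combination of the products $S_t^KS^K_{t-k}$, $0\le k\le K$, whose coefficients have bounded absolute sum. For $K^2\le t<\tau_1$,*

$$\mathcal E(F(h))=\mathcal E(F(h^0))+\mu_t+\tilde O(\eta d_t^2).$$

*Here $\mu_t$ is defined for all $K^2\le t\le T$, is $\mathcal F_{t+1}$-measurable, and is centered given $\mathcal F_{t-2K}$. It is $\tilde O(N^{-5/9})$, and so is its $L^2$ norm.*

Take $F=G_t$, and define

$$M_t=\sum_{K^2\le r<t}\Big(\big\langle1,G_r(h^0)-\bar G(Z)\big\rangle+\mu_r\Big).$$

We claim that, for a standard Brownian motion $B$,

$$\big(\varepsilon^{-1}M_{\lfloor u/\varepsilon\rfloor}\big)_{u\ge0}\Longrightarrow\sqrt v\,B\quad\text{locally uniformly.}\tag{18}$$

Split the times into classes modulo $2K+1$. Doob's inequality shows that the largest partial sum of the $\mu_r$ has $L^2$ norm $\tilde O(\sqrt T\,N^{-5/9})=o(\varepsilon)$.

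Given $Z$, the remaining process is a sum of $N$ independent centered processes, each $O(\varepsilon)$ after rescaling. Its covariance converges to that of $\sqrt vB$, by the exponential decay in Section 4.2 and the law of large numbers for the $Z_i$. Lindeberg's theorem gives the finite-dimensional limits.

On a bounded rescaled interval, an increment over $n$ steps has fourth moment at most

$$C\varepsilon^{-4}(n^2N^{-2}+n^4N^{-3})\le C(n\varepsilon)^2.$$

This gives tightness and proves (18).

Put $\Delta=\phi-\phi_N$, so that $\alpha\Delta=\alpha\lambda+\mathcal E(\bar G(Z))$. For $t_1\le t<\tau_1$ we obtain the main equation

$$\boxed{Y_{t+1}-Y_t=\alpha\Delta-bY_t^2+M_{t+1}-M_t+\mathrm{err}_t}\tag{19}$$

where, uniformly in $t$,

$$|\mathrm{err}_t|\le C|Y_t|^3+t^{-3}+o(1)\big(Y_t^2+|\Delta|+\varepsilon^2\big).\tag{20}$$

To check (20), first take $t\ge2K^2$. Proposition 5 and (13) give $|\zeta_r|_2\le d_r^2+\tilde O(N^{-1/2})$ for $r\ge K^2$. By (15),

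$$|\bar U_t|_2\le C(d_t^2+|\lambda|)+\tilde O(N^{-1/2}).$$

Insert this in (16), using $N^{-1/2}\le\eta d_t$ and $|\lambda|d_t\le|\lambda|^{3/2}+d_t^3$. The error is at most $C(d_t^3+|\lambda|^{3/2})+\tilde O(\eta d_t^2)$. Since $|\lambda|\le|\Delta|+\tilde O(N^{-1/2})$, this satisfies (20).

For $t<2K^2$, use (14) instead. The additional error is $C\,0.95^{t-t_0}+\tilde O(\varepsilon)$, which is below $t^{-3}$ if $t_1$ is large.

## 6 Results and comparison

### 6.1 Lifetime of a given network

Let $\mathcal T_\kappa$ be the time at which the diffusion

$$d\mathcal Y=(\kappa-\mathcal Y^2)\,du+dB,\qquad\mathcal Y(0)=+\infty,$$

reaches $-\infty$. This time is almost surely finite and tends to infinity in probability as $\kappa\to\infty$. Its mean is $\sqrt{2\pi}\int_0^\infty u^{-1/2}e^{2\kappa u-u^3/6}\,du$ (Allez & Dumaz, 2014, Section 3).

**Theorem 6.** *Fix $x_0\in(a,1)$. There is $\gamma_0>0$ such that the following holds for every fixed $\gamma\in[0,\gamma_0]$, with $\phi_c,\alpha,b,v,\varsigma$ as in Section 4.2.*

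*The critical coupling (12) satisfies*

$$\sqrt N(\phi_N-\phi_c)\Longrightarrow N(0,\varsigma^2).$$

*Let $\phi$ be a function of $N$ and $\phi_N$ such that $|\phi-\phi_c|\le(\log N)^{-3}$ with probability tending to one. Put $\Delta=\phi-\phi_N$. With all limits taken in probability:*

1. *If $N^{2/3}\Delta\to-\infty$, then $\tau\sqrt{\alpha b|\Delta|}\to\pi$.*
2. *If $\alpha(bv^2)^{-1/3}N^{2/3}\Delta\to\kappa\in\mathbb R$, then the conditional law of $(b^2v/N)^{1/3}\tau$ given $J$ converges weakly to the law of $\mathcal T_\kappa$.*
3. *If $N^{2/3}\Delta\to+\infty$, then $\tau/N^{1/3}\to\infty$.*

*Proof.* The first assertion is the central limit theorem applied to (12).

Put $\omega=\sqrt{|\Delta|}$ in case 1 and $\omega=\varepsilon$ in case 2. Let $\kappa'=\lim\Delta/\omega^2$. By (18), the process $\omega^{-1}M_{\lfloor u/\omega\rfloor}$ converges to $\mathcal B=0$ in case 1 and to $\mathcal B=\sqrt vB$ in case 2. By Skorokhod representation we may argue pathwise. Fix a bounded interval of rescaled times and a large level $y_0$, and put $\tilde Y=Y-M$.

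*Entrance.* Suppose $\tilde Y_t\ge\max(y_0\omega,1/(2bt))$. Then (19) and (20) show that $1/\tilde Y$ increases by between $b/2$ and $2b$ at the next step. By (17), the bound $\tilde Y_t\ge1/(2bt)$ holds at $t_1$ and propagates.

So $\tilde Y$ reaches $(1+o(1))y_0\omega$ at a time between $1/(2by_0\omega)$ and $t_1+1+2/(by_0\omega)$. From then on, $t^{-3}=o(\omega^2)$.

*Passage.* While $\tilde Y/\omega$ is bounded, (19) is an Euler scheme, with step $\omega$ and local error $o(\omega)$, for

$$y'=\alpha\kappa'-b(y+\mathcal B)^2.\tag{21}$$

By Gronwall's lemma it follows this equation until $y$ passes $-y_0$. By (17), $\tau_1$ has not yet occurred.

*Exit.* Below $-y_0\omega$, the negative number $1/\tilde Y$ increases by at least $b/2$ per step. Since $|\tilde Y|\le C\delta$ until $\tau_1$, that time occurs within $2/(by_0\omega)$ further steps. By Lemma 4(c), $\omega(\tau-\tau_1)\to0$.

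In the variable $\operatorname{arccot}y$, equation (21) is regular at $y=\pm\infty$, with speed $b$ there. Letting $y_0\to\infty$, we conclude that $\omega\tau$ converges to the passage time of (21) from $+\infty$ to $-\infty$.

In case 1 this time is $\int_{\mathbb R}dy/(\alpha+by^2)=\pi/\sqrt{\alpha b}$. In case 2, measure $y+\mathcal B$ in units $(v/b)^{1/3}$ and time in units $(b^2v)^{-1/3}$. This gives $\mathcal T_\kappa$, so far without conditioning on $J$.

*Conditioning on the weights.* Run two independent stimulations in the same network. Treat the queries of the first run as additional preliminary queries for the second, keeping $Z$ and $\mathcal U$ unchanged. All the estimates allow this.

Up to $o(\varepsilon)$, the two processes $M$ are functions of $Z$ and of disjoint families of vectors $\xi_n$. The proof of (18) was conditional on $Z$, so they converge to independent Brownian motions. The two rescaled lifetimes $\hat\tau,\hat\tau'$ are therefore asymptotically independent.

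For a bounded continuous function $H$,

$$\operatorname{Var}\mathbb E[H(\hat\tau)\mid J]=\operatorname{Cov}\big(H(\hat\tau),H(\hat\tau')\big)\to0.$$

This completes case 2.

*Above the window.* In case 3, replace $\mathrm{err}_t$ in (19) by its lower bound from (20), and $\Delta$ by $\kappa'\varepsilon^2$ for any fixed $\kappa'>0$. The resulting one-step map is smaller than the true one, and it is increasing on $|Y|\le C\delta$. Its orbit thus stays below $Y_t$, and the analysis of case 2 applies to that orbit. Use (17) and let $\kappa'\to\infty$. ∎

### 6.2 Width of the transition over all networks

**Corollary 7.** *Under the same assumptions on $x_0$ and $\gamma$, let $\phi=\phi_c+uN^{-1/2}$, and let $Z_0$ be standard Gaussian. Then, in $[0,\infty]$,*

$$\frac{\tau}{N^{1/4}}\Longrightarrow\frac{\pi}{\sqrt{\alpha b\,(\varsigma Z_0-u)_+}}.$$

*If $N^{1/4}\ll t_N=O(N^{1/3})$, the events $\{\tau>t_N\}$ and $\{\phi>\phi_N\}$ differ with probability $o(1)$. In particular,*

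$$\mathbb P(\tau>t_N)\to\Phi(u/\varsigma).$$

*Proof.* With probability tending to one, $|\Delta|>N^{-3/5}$. Apply case 1 to $\min(\phi,\phi_N-N^{-3/5})$ and case 3 to $\max(\phi,\phi_N+N^{-3/5})$. ∎

At $\phi=\phi_c$, about half of the networks therefore die in a time of order $N^{1/4}$. The others outlive every fixed multiple of $N^{1/3}$. The weights decide which half a network belongs to.

For $\gamma=0$, the formulas of Section 4 give

$$\phi_c\approx2.457,\quad\varsigma\approx0.95,\quad\alpha\approx0.0952,\quad b\approx3.38,\quad v\approx0.0951.$$

For comparison, the sufficient condition for mean field death in Soula et al. is $\phi<2.08$.

Still for $\gamma=0$, redrawing the weights at each step would give a one-step variance $a(1-a)/N$ at the fold. Fixed weights split this quantity:

$$a(1-a)=(q_0-a^2)+(a-q_0).$$

By (11), the first part is frozen and moves the critical coupling. The second part is renewed at each step and drives the diffusion.

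## 7 Discussion

For a small leak factor, Corollary 7 gives a precise form to the expectation of Soula et al. The range of couplings on which the fate of a random network is uncertain, at the times considered there, has width $N^{-1/2}$. Theorem 6 shows that most of this width comes from differences between networks. Once the weights are known, the transition is located to order $N^{-2/3}$.

The transition is centered at the fold of (8). For $\gamma>0$, that equation retains the correlations between successive inputs, which the recursion of Soula et al. neglects. We make no claim about their recursion in that case.

Several questions remain. The constant $\gamma_0$ is not explicit, and we do not claim to cover the positive leak factors in their simulations. The proof uses Gaussian weights. Above the window it gives only a lower bound on the lifetime, so it does not decide whether the network eventually dies or reaches an active cycle.

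## Appendix A: Approach and death

We prove Lemma 4. Here $o(1)$ is uniformly small for small $\gamma$ and large $N$, and $p$ is taken at $\phi_0$.

Since $0\le R\le1$,

$$\mathbf 1\{h_t\ge1\}\le s_{t+1}\le\mathbf 1\{h_t\ge1-\gamma\}.$$

While $x_t$ is bounded below, (3) gives

$$\|s_{t+1}-\mathbf 1\{h_t\ge1\}\|=o(1),\qquad x_{t+1}=p(x_t)+o(1).\tag{22}$$

This proves (b). It also shows that $|x_t-a|\le2\delta_1$ from some fixed time until $\tau_1$.

Put $\pi_t=\|P_ts_t\|^2$, $\pi'_t=\langle s_t,\bar m\rangle$ and $\sigma_t=\langle s_t,e_t\rangle$, so that $\sigma_t^2=x_t-\pi_t$. By (4),

$$\|P_{t+1}s_{t+1}\|\le\|\mathsf E_t\mathbf 1\{h_t\ge1\}\|+o(1).$$

Together with (3) and Lemma 3, this yields

$$\pi_{t+1}\le p_2(x_t,x_t,\pi_t)+o(1),\qquad\pi'_{t+1}=p_2(x_t,a,\pi'_t)+o(1).\tag{23}$$

For $x\in[a/2,1]$ and $\sigma^2\le x$, we have $p(x)-p_2(x,x,x-\sigma^2)\ge c\sigma$. Indeed, the derivative of the Gaussian orthant probability in the correlation $u\in[0,1)$ is at least $c/\sqrt{1-u^2}$. Thus $\sigma_{t+1}^2\ge c\sigma_t-o(1)$.

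The stimulation is independent of $P_0$, so Hoeffding's inequality gives $\|P_0s_0\|\le x_0+o(1)$. Hence $\sigma_0^2\ge x_0(1-x_0)-o(1)$, and by induction $\sigma_t\ge c$.

For small $\delta_1$, both $\pi_t$ and $|\pi'_t|\le\sqrt{qx_t}$ are now bounded away from $a$ once $|x_t-a|\le2\delta_1$. The increasing map $p_2(a,a,\cdot)$ attracts compact subsets of $[-a,a)$ uniformly to $q_0$.

So, for small enough $\delta_1$, a fixed number of steps of (23) gives $\pi_t\le q+\delta^2/4$ and $|\pi'_t-q|\le\delta^2/4$. This fixes $t_0$, and

$$\|P_ts_t-\bar m\|^2=\pi_t-2\pi'_t+q\le\delta^2.$$

For $t_0\le r<t$, the overlap $Q_{tr}=\langle P_ts_t,s_r\rangle$ is within $\delta$ of $\pi'_r$. This proves (a).

For (c), take $\gamma\le1/2$ and $\phi\le3$, so that a spike requires $(Js_t)_i\ge1/6$. For $k\le N/2$, the probability that some set of $k$ neurons gives such an input to at least $k/2$ neurons is at most $\binom Nk^2e^{-N/144}$.

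For a small constant $x_{\min}$, the sum over $k\le x_{\min}N$ is negligible. Below $x_{\min}$, the activity therefore halves at every step. By (22), it falls from below $a-\delta_1$ to $x_{\min}$ in a bounded number of steps. ∎

## Appendix B: Dependence on previous charges

Fix $K^2\le t<\tau_1$ and suppose that $d:=d_t\le N^{-1/8}$. Let $L^0_r$ be the coefficient vector of $h_r^0$ in the representation (1). We prove that, in Euclidean norm,

$$|L_r-L_r^0|=\tilde O(d)\qquad(t-10K\le r\le t).\tag{24}$$

**Overlaps.** By (14) and (16), $|Y_{r+1}-Y_r|\le C(d_r^2+\iota_r)$. Backward induction, using $d_r\le d_{r+1}/0.9$, gives $d_r=\tilde O(d)$ on $[t-20K,t]$. In particular the diagonal deviations of $Q$ are $\tilde O(d)$ there.

Let $\theta_n$ be the maximum of $|Q_{rr'}-Q^*(r-r')|$ over $n\le r'\le r\le t$. For $n\ge t-20K$, (7), (13), (3) and Lemma 2 give

$$\theta_{n+1}\le\tfrac12\theta_n+C\sum_{j=1}^K\rho^j\theta_{n-j}+\tilde O(d).$$

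Hence

$$Q_{rr'}=Q^*(|r-r'|)+\tilde O(d)\qquad(r,r'\in[t-18K,t]).\tag{25}$$

**Old directions.** Fix $n\ge t-18K$, and put $y_r=P_ns_r-\bar m$ for $n\le r\le t$. Lemma 4 gives $\|y_r\|\le\delta$.

Under $\mathsf E_n$, the inputs $h_r$ with $r\ge n$ are Gaussian. Their means are $\phi(\sqrt qZ+Jy_r)$, and their covariance is the good matrix

$$\phi^2\big(Q_{rr'}-q-\langle\bar m,y_r+y_{r'}\rangle-\langle y_r,y_{r'}\rangle\big).$$

Expand around mean $\phi_c\sqrt qZ$ and covariance $\phi_c^2\Gamma$, using Lemma 2(b) and (2). With $k=\min(K,r-n)$, we get, in norm,

$$\mathsf E_nS^k_r=m(Z)+\sum_{j\le k}D_jy_{r-j}+g_r+O\Big(\rho^{k+1}+d_r^2+\sum_{j\le k}\rho^j\|y_{r-j}\|^2\Big).\tag{26}$$

Here

$$D_jy=\chi_j(Z)\,Jy+\tilde\chi_j(Z)\langle\bar m,y\rangle,\qquad|\chi_j|+|\tilde\chi_j|\le C\rho^j,$$

for deterministic functions $\chi_j,\tilde\chi_j$. The vector $g_r$ collects the terms linear in $\lambda$ and $Q-Q^*$. It has norm $O(d_r)$ and lies in the span of a fixed list of $O(K^2)$ functions of $Z$.

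We claim that $\|D_0y\|\le0.8\|y\|$ on the span of the queries. Write $y=u\,\bar m/\sqrt q+y^\perp$ with $y^\perp\perp\bar m$. For $\gamma=0$,

$$D_0y=q^{-1/2}\big[u\,(Zm'(Z)-m''(Z))+m'(Z)\,Jy^\perp\big].$$

By the Hermite expansion, its frozen second moment is

$$u^2\big(f'(c_*)+c_*f''(c_*)\big)+\|y^\perp\|^2f'(c_*)\le0.6\|y\|^2.$$

A positive $\gamma$ changes this by $O(\rho)\|y\|^2$, and (3) transfers the bound to the empirical norm. This proves the claim.

By Lemma 2(a) and (3), $\|s_{r+1}-S_r^k\|\le C\rho^{k+1}+\tilde O(\varepsilon)$. Combining this with (4), (26) and Lemma 3 gives

$$\|y_{r+1}\|\le(0.8+C\delta)\|y_r\|+C\sum_{j=1}^{r-n}\rho^j\|y_{r-j}\|+C\rho^{r-n+1}+\tilde O(d).$$

For $\rho\ll\delta\ll1$, induction yields

$$\|P_ns_r-\bar m\|\le\delta\,0.9^{\,r-n}+\tilde O(d).\tag{27}$$

**Recent directions.** Put $l_{rn}=\langle s_r,e_n\rangle$, and let $t-17K\le n\le r\le t$. Expand $Q_{rn}$ over $\mathcal V_{n-K}$ and $e_{n-K},\dots,e_n$. By (25) and (27),

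$$\sum_{j=0}^Kl_{r,n-j}\,l_{n,n-j}=\sum_{j=0}^K\beta_{r-n+j}\,\beta_j+\tilde O(d).$$

For $j\ge1$, (27) gives $|l_{n,n-j}|\le C\delta\,0.9^j+\tilde O(d)$. Let $\theta'_n=\max_{n\le r\le t}|l_{rn}-\beta_{r-n}|$. Isolate the term $j=0$, first for $r=n$ and then for $r>n$. Since $l_{nn},\beta_0\ge c$,

$$\theta'_n\le C\delta\sum_{j=1}^K0.9^j\theta'_{n-j}+\tilde O(d).$$

Thus $\theta'_n=\tilde O(d)$ for $n\ge t-15K$. With (27) at $n=r-K$, this proves (24).

**The remaining preliminary queries.** For each vector $g^0$ in the fixed list spanning the $g_r$, we query $g^0$ and then

$$g^{k+1}=\sum_{j\le k}D_jg^{k-j},\qquad0\le k<K.\tag{28}$$

These are the $O(K^3)$ queries announced in Section 4.3. They are defined from the stationary neuron and $J$ alone, so they can be made before any stimulation.

## Appendix C: Comparison with independent neurons

We prove Proposition 5.

### C.1 Replacing one input at a time

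Following Lindeberg's method, let $F^r$ be $F$ evaluated with the true inputs up to time $r$ and the reference inputs afterwards. Put $I^r=F^r-F^{r-1}$. Then

$$F(h)-F(h^0)=\sum_{r=t-2K}^tI^r.$$

The coefficients occurring in $I^r$ are $\mathcal F_r$-measurable. So its coordinates are independent given $\mathcal F_r$, and $\mathsf E_rI^r$ is a true conditional expectation.

Write $h_r-h_r^0=u+u'\xi_r$, where

$$u=\sum_{n<r}(L_{rn}-L^0_{rn})\xi_n,\qquad u'=L_{rr}-L^0_{rr}.$$

If $I_i^r\ne0$, one of the sums (5) containing $h^0_r(i)$ lies within $|u_i+u'\xi_r(i)|$ of $0$ or $1$. Each such sum has a bounded density given $\mathcal F_r$. Hence

$$\mathbb P(I^r_i\ne0\mid\mathcal F_r)=\tilde O(|u_i|+|u'|).\tag{29}$$

Define

$$\mu_t=\sum_{r=t-2K}^t\mathbf 1\{|L_r-L^0_r|\le N^{-1/9}\}\,\langle1,I^r-\mathsf E_rI^r\rangle.$$

By (2) and (29), each summand has conditional variance $\tilde O(N^{-10/9})$. Bernstein's inequality gives the stated properties of $\mu_t$.

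If $d_t>N^{-1/8}$, the proposition follows from (3), since then $\varepsilon\le\eta d_t^2$. Assume from now on that $d=d_t\le N^{-1/8}$. By (24), all the indicators equal one. It remains to prove

$$\mathcal E(\mathsf E_rI^r)=\tilde O(\eta d^2).\tag{30}$$

We will use $\varepsilon\le d$, $\sqrt d\le\eta$ and $N^{-1/2}\le\eta d$.

Given $\mathcal F_r$, the vector $(h_r^0+u+u'\xi_r,h^0_{r+1},\dots,h^0_t)$ of each neuron is Gaussian. Its covariance is uniformly nondegenerate, because $\beta_0$ dominates $\sum_{j\ge1}|\beta_j|$. Differentiating its density in $(u,u')$ gives

$$\mathsf E_rI^r=wu+w'u'+\tilde O(u^2+u'^2),$$

where $w=\mathsf E_r[F^{r-1}\Pi]$ and $w'=\mathsf E_r[F^{r-1}\Pi']$. Here $\Pi,\Pi'$ are fixed polynomials of degree at most two in $\xi_r,\dots,\xi_t$, and $w,w'$ are $\tilde O(1)$.

The remainder is tame, with frozen $L^2$ norm $\tilde O(d^2)$ and supremum $\tilde O(d^2T)$. By (3), its sampling error is $\tilde O(\varepsilon d^2)$.

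Define $w_0,w_0'$ by replacing $F^{r-1}$ with $F(h^0)$. By (24), these two functions differ with frozen probability $\tilde O(d)$. So $(w-w_0)u+(w'-w'_0)u'$ has $L^2$ norm $\tilde O(d^{3/2})$ and supremum $\tilde O(d\sqrt T)$. Its sampling error is

$$\tilde O(\varepsilon d^{3/2}+dN^{-1/2})=\tilde O(\eta d^2).$$

Fix $n=r-3K$. The functions $w_0,w_0'$ have no random parameters, and involve only $Z$ and the $\xi_{n'}$ with $n'\ge n$. Thus $\mathcal E(w_0')$ and every $\mathcal E(w_0\xi_{n'})$ are $\tilde O(N^{-1/2})$.

This bounds the contribution of $w'_0u'$ by $\tilde O(dN^{-1/2})$. It does the same for the $\tilde O(1)$ terms of $w_0u$ whose index is at least $n$ or belongs to $\mathcal U$.

For every other index, $\mathsf E[w_0\xi_{n'}]=0$ and $L^0_{rn'}=0$. Let $P'$ project onto the orthogonal complement of $\mathcal U$ in $\mathcal V_n$. With $y_r=P_ns_r-\bar m$, we have reduced (30) to

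$$\langle w_0,JP'y_r\rangle=\tilde O(\eta d^2).\tag{31}$$

The linear form $y\mapsto\langle w_0,JP'y\rangle$ has $O(T)$ coefficients of size $\tilde O(N^{-1/2})$, so its norm is $\tilde O(\varepsilon)$. This alone gives $\tilde O(\varepsilon d)$, which misses (31) when $d$ is of order $\varepsilon$. We need the leading part of $y_r$.

### C.2 The leading part of the memory

For $r-K\le t'<r$, put $\nu_{t'}=S^K_{t'}(h^0)-m(Z)$. This vector is centered given $\mathcal F_n$. We claim that

$$P_n\big(S^K_{t'}(h)-\mathsf E_nS^K_{t'}(h)\big)=P_n\nu_{t'}+\tilde O(\eta d).\tag{32}$$

If $d\ge\varepsilon/\eta$, this follows from (4). Otherwise, apply the replacement of C.1 to $S^K_{t'}$. By (24), the right side of (29) is at most $\tilde O(d\sqrt T)=\tilde O(\eta^2)$ for every row.

For each increment $I^j$, conditional independence then bounds the conditional mean of $\|P_n(I^j-\mathsf E_jI^j)\|^2$ by $\tilde O(\eta^2T/N)$. Talagrand's inequality for convex Lipschitz functions gives

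$$\|P_n(I^j-\mathsf E_jI^j)\|=\tilde O(\eta\varepsilon+N^{-1/2}).$$

Also, (4) gives $\|P_n(\mathsf E_jI^j-\mathsf E_nI^j)\|=\tilde O(\eta^2\varepsilon)$. Summing over $j$ proves (32).

By (26), (27), (32) and Lemma 3,

$$y_{t'+1}=\sum_{j\le K}P_nD_jy_{t'-j}+g_{t'}+P_n\nu_{t'}+\tilde O(\eta d).$$

Define operators on $\mathcal V_n$ by $\mathcal R_0=\mathrm{Id}$ and $\mathcal R_{k+1}=\sum_{j\le k}P_nD_j\mathcal R_{k-j}$. Their norms are at most $0.9^k$. By (28), $\mathcal R_kg_{t'}\in\mathcal U$ for $k\le K$, so $P'$ removes these terms. Iterating $K$ times gives

$$P'y_r=\sum_{k<K}P'\mathcal R_kP_n\nu_{r-1-k}+\tilde O(\eta d).$$

The last term contributes $\tilde O(\eta\varepsilon d)$ to (31), which is acceptable. It remains to bound $\langle w_0,X\nu\rangle$ for $X=JP'\mathcal R_kP_n$ and $\nu=\nu_{r-1-k}$.

### C.3 The trace

Given $\mathcal F_n$, the matrix $X$ is known. It has bounded norm and rank $O(T)$. The pairs $(w_0(i),\nu(i))$ are independent and bounded by $\tilde O(1)$, and $\nu$ is centered.

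Let $\bar w=\mathsf E_nw_0$, a function of $Z$. As before, $y\mapsto\langle\bar w,Xy\rangle$ has norm $\tilde O(\varepsilon)$. Hoeffding's inequality gives $\langle\bar w,X\nu\rangle=\tilde O(\varepsilon N^{-1/2})$.

The Hanson–Wright inequality, whose decoupling proof applies to independent pairs, gives

$$\langle w_0-\bar w,X\nu\rangle=\frac1N\operatorname{tr}(\Lambda X)+\tilde O(\sqrt T/N).$$

Here $\Lambda$ is diagonal, with entries $\operatorname{Cov}(w_0(i),\nu(i)\mid\mathcal F_n)$. Each entry is a function of $Z_i$ of size $\tilde O(1)$.

The rank bound on the trace term is $\tilde O(T/N)$. We now show that the trace itself is only $\tilde O(1)$.

Let $\chi$ be a bounded function. Suppose that $e_j$ was produced after the queries spanning $\mathcal U$, and that $j'\le j$. Both $e_{j'}$ and $Z$ are known before $\xi_j$ is revealed. Therefore

$$\langle e_{j'},\chi(Z)Je_j\rangle=\langle\chi(Z)e_{j'},\xi_j\rangle$$

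is conditionally a centered Gaussian variable of variance at most $\|\chi\|_\infty^2/N$.

In the ordered basis $(e_j)$, the part of $P_n\chi(Z)JP'$ on and above the diagonal thus has Hilbert–Schmidt norm $\tilde O(N^{-1/6})\|\chi\|_\infty$. Its trace norm is at most $C\sqrt T$ times this, which is $\tilde O(1)\|\chi\|_\infty$.

Let $\hat D_j$ be the strictly lower triangular part of $P_nD_jP'=P_n\chi_j(Z)JP'$. Since $\dim\mathcal U=\tilde O(1)$, the difference $P_nD_j-\hat D_j$ has trace norm $\tilde O(1)$ on $\mathcal V_n$. Moreover $\|\hat D_0\|\le0.8+o(1)$ and $\|\hat D_j\|\le C\rho^j$.

Build $\hat{\mathcal R}_k$ from the $\hat D_j$ by the recursion defining $\mathcal R_k$. It is lower triangular, with norm at most $0.9^k$, and

$$\mathcal R_k-\hat{\mathcal R}_k=\sum_{k'+j+k''=k-1}\hat{\mathcal R}_{k'}\,(P_nD_j-\hat D_j)\,\mathcal R_{k''}.$$

This difference also has trace norm $\tilde O(1)$.

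Finally, $\operatorname{tr}(\Lambda X)=\operatorname{tr}(P_n\Lambda JP'\,\mathcal R_k)$. At a cost $\tilde O(1)$, replace $P_n\Lambda JP'$ by its strictly lower triangular part and $\mathcal R_k$ by $\hat{\mathcal R}_k$. The resulting product has trace zero.

Altogether,

$$\langle w_0,X\nu\rangle=\tilde O(\varepsilon N^{-1/2})=\tilde O(\eta d^2).$$

This proves (31), and with it Proposition 5. ∎
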